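# Order-Preserving Deployment of UAVs over an Interval: A Short Proof and an Exact Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleet of $n$ unmanned aerial vehicles (UAVs) with different speeds, altitudes and coverage radii must cover a line interval as early as possible, keeping its left-to-right order. Zhang and Duan gave a $(1+\epsilon)$-approximation scheme for this problem, with stated running time $O(n^2\log\frac1\epsilon)$. We give a short proof of a stronger statement: the exact optimum can be found with $O(n^2)$ arithmetic operations, comparisons and square roots. We reduce the known feasibility test to a recurrence for one number, which needs no repair of the order. Each comparison in this recurrence is governed by one quadratic equation, so Megiddo's parametric search applies directly. No bounds on the optimum, search grid or error analysis are needed.

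## I. Introduction

UAVs that carry base stations can restore wireless service along a road after a disaster, or add capacity over a crowd. Service is complete only when the last UAV has arrived, so it is natural to minimize the largest travel time. Zhang and Duan [1] formulated this min-max problem for a heterogeneous fleet covering an interval, and showed that it is NP-complete. Their main algorithmic theorem [1, Theorem 2] concerns deployments that preserve the initial order of the UAVs. It states that a delay $T$ with $T^*\le T\le(1+\epsilon)T^*$, where $T^*$ is the optimum, can be found in time $O(n^2\log\frac1\epsilon)$.

The known proof has two parts. First, a greedy algorithm tests a given deadline. It maintains a set of placed UAVs and repairs that set whenever the order is violated. Its analysis tracks three properties: order, coverage, and maximality of the covered prefix. Second, binary search is run on a grid between bounds $T_l\le T^*\le T_u$. The grid has $\lceil T_u/(\epsilon T_l)\rceil$ points, so this argument gives $O(n^2\log\frac{T_u}{\epsilon T_l})$. That is the stated bound only when $T_u/T_l$ is treated as a constant.

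We simplify the proof and obtain the stated bound with an absolute constant. The contributions are as follows.

- *Feasibility checking with one number (Section IV-A).* The test stores no placements and makes no repairs. One fact about nested intervals handles the order constraint in both directions of the proof. With bisection, this already improves the bound that the argument of [1] gives.
- *Exact minimization (Section IV-B).* Running the same test with an unspecified deadline yields $T^*$ in $O(n^2)$ operations, with square roots at unit cost. This implies [1, Theorem 2].
- *Both readings of the model (Section V).* The algorithm of [1] leaves unneeded UAVs on the ground, whereas the program displayed there dispatches all of them. We prove the result for each.

## II. Related Work

The closest predecessor of the proof in [1] is due to Bar-Noy, Rawitz and Terlecky [2, Section 3], who maximize the lifetime of a barrier covered by sensors in a prescribed order. They also use an $O(n^2)$ greedy test with a repair step, followed by binary search. Our test advances by the greedy rule of [1], [2], and both papers note that the intervals removed in a repair are nested in the new one. The prefix and suffix bounds in Section V come from [2].

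For unweighted sensors that start on the line, Czyzowicz et al. [3] treat equal ranges and the order-preserving case, and Chen et al. [4] solve the case of arbitrary ranges. The fact about nested intervals that we use is essentially [4, Observation 2]. Linear-time tests are known for equal ranges [3], [5] and for UAVs with equal energy budgets [6].

Simulating a test at an unknown optimum is Megiddo's idea [7]. Versions of it are applied to barrier coverage in [4], [5]. Our contribution is to remove the bookkeeping from the heterogeneous ordered test, after which this simulation takes a few lines. The proof of the main theorem uses no outside result.

## III. System Model and Problem Formulation

The target is $[0,\beta]$ with $\beta>0$. Table I lists the data of the UAVs $\mu_1,\dots,\mu_n$. As in [1], we assume $x_1\le\dots\le x_n$ and $2\sum_i r_i\ge\beta$.

**Table I. Notation.**

| Symbol | Meaning |
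|---|---|
| $x_i,\ y_i$ | initial and final horizontal position of $\mu_i$ |
| $r_i>0,\ v_i>0,\ h_i\ge0$ | its coverage radius, speed and altitude |
| $I_i=[y_i-r_i,\ y_i+r_i]$ | the interval it covers |
| $T_i(y)=\sqrt{(y-x_i)^2+h_i^2}\,/\,v_i$ | its travel time to $(y,h_i)$ |

A *deployment* consists of a set $S\subseteq\{1,\dots,n\}$ and positions $y_i$ for $i\in S$ whose intervals cover $[0,\beta]$. It is *ordered* if $y_i\le y_j$ for all $i<j$ in $S$. Its *delay* is $\max_{i\in S}T_i(y_i)$. The problem is to compute

$$T^*=\min_{\text{ordered deployments}}\ \max_{i\in S}T_i(y_i). \tag{1}$$

The variant that requires $S=\{1,\dots,n\}$ is treated in Section V.

Laying all the intervals end to end from $0$ gives an ordered deployment. The minimum is attained, because for each $S$ the constraints are closed and the delay is continuous with bounded sublevel sets. So some ordered deployment meets a deadline $T$ exactly when $T\ge T^*$. We call such a $T$ *feasible*.

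As in the analysis of [1], an arithmetic operation, comparison or square root counts as one operation.

## IV. Optimization of the Min-Max Deployment Delay

The order constraint is motivated by the following result [1, Theorem 1]. We include a short proof by a standard reduction. Nothing else depends on it.

**Theorem 1.** *Without the order constraint, deciding for rational data whether some deployment meets a given deadline is NP-complete.*

*Proof.* See Appendix A. ∎

### A. Feasibility checking

Fix $T\ge0$. Call $\mu_i$ *available* if $T\ge h_i/v_i$, and in that case put

$$s_i=\sqrt{v_i^2T^2-h_i^2},\qquad a_i=x_i-r_i-s_i,\qquad b_i=x_i+r_i+s_i. \tag{2}$$

Then $T_i(y_i)\le T$ holds if and only if $\mu_i$ is available and $I_i\subseteq[a_i,b_i]$.

> **Algorithm 1: Feasibility test**
>
> 1. Set $R\leftarrow0$.
> 2. For $i=1,\dots,n$: if $\mu_i$ is available and $a_i\le R$, set $R\leftarrow\max\{R,\ \min\{R+2r_i,\ b_i\}\}$.
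> 3. Accept if $R\ge\beta$, and reject otherwise.

**Proposition 1.** *Let each available $\mu_i$ have a window $[a_i,b_i]$ of length at least $2r_i$. Algorithm 1 accepts if and only if there is an ordered deployment of available UAVs with $I_i\subseteq[a_i,b_i]$ for all $i\in S$. If it accepts, such a deployment can be built in $O(n^2)$ operations.*

*Proof.* See Appendix B. ∎

With the windows (2), Algorithm 1 therefore decides whether $T\ge T^*$ in $O(n)$ operations.

*Remark 1 (bisection).* If the running time may depend on $T_u/T_l$, as it does in [1], the proof ends here. Suppose that all $h_i>0$, and let $T_l=\min_i h_i/v_i$ and $T_u=\max_i\max\{T_i(0),T_i(\beta)\}$. Clearly $T_l\le T^*$. Also $T^*\le T_u$: take the end-to-end deployment and pull every position beyond $\beta$ back to $\beta$. Bisect $[T_l,T_u]$ until its length is at most $\epsilon T_l$. The right endpoint then lies in $[T^*,(1+\epsilon)T^*]$, and finding it costs $O(n\log\frac{T_u}{\epsilon T_l})$ operations.

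### B. Parametric search over deadlines

We now replace bisection by an exact search. Put $v_0=h_0=0$ and $s_0\equiv0$. A *term* is a function of $T$ of the form $c\pm s_k(T)$, where $c$ is a constant and $0\le k\le n$. The quantities $0,\beta,a_i,b_i$ are terms. Once availability is known, Algorithm 1 only adds constants to terms and compares terms. It makes at most $3n+1$ such comparisons.

**Lemma 1.** *For any two terms, one can compute in $O(1)$ operations at most two* critical values *with the following property. The difference of the terms has constant sign on every open interval on which both are defined and which contains no critical value.*

*Proof.* Two constants need no critical value. Otherwise write the terms as $c\pm s_i$ and $c'\pm s_k$, with $i\ge1$ and independent signs, and write the first as $c+u$. Then $T=\sqrt{u^2+h_i^2}/v_i$. Equality of the terms implies $(u+c-c')^2=s_k^2$, that is,

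$$(u+c-c')^2+h_k^2=(v_k/v_i)^2\,(u^2+h_i^2). \tag{3}$$

If (3) is not an identity in $u$, it has at most two real roots. We take the corresponding values of $T$. Away from them the difference is continuous and nonzero.

If (3) is an identity, its coefficients give $v_k=v_i$, $c=c'$ and $h_k=h_i$. The difference is then $0$ or $\pm2s_i$, and $s_i>0$ in the interior of its domain. No critical value is needed. ∎

The search maintains numbers $p<T^*\le q$. To *probe* a value $t\in(p,q)$ is to run Algorithm 1 at $t$, and to set $q\leftarrow t$ if it accepts and $p\leftarrow t$ if it rejects. Probing any other value does nothing. A probe preserves $p<T^*\le q$ and leaves $t$ outside $(p,q)$.

> **Algorithm 2: Minimizing the maximum delay**
>
> 1. If $T=0$ is feasible, return $0$. Otherwise set $(p,q)\leftarrow(0,\infty)$.
> 2. Probe $h_i/v_i$ for $i=1,\dots,n$.
> 3. Run Algorithm 1 with terms in place of numbers. At each comparison, probe its critical values, and then decide it by evaluating at any point of $(p,q)$.
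> 4. Return $q$.

**Theorem 2.** *The optimum $T^*$ of problem (1), and an ordered deployment attaining it, can be computed in $O(n^2)$ operations. In particular, for every $0<\epsilon\le\frac12$, a delay $T$ with $T^*\le T\le(1+\epsilon)T^*$ is obtained within $O(n^2\log\frac1\epsilon)$ operations. The implied constants are absolute.*

*Proof.* Step 1 handles $T^*=0$, so assume $T^*>0$. After step 2, the same UAVs are available for all $T\in(p,q)$. By Lemma 1, each comparison in step 3 has a single outcome on $(p,q)$ when it is decided. That outcome stays valid, because the interval only shrinks.

At the end, Algorithm 1 therefore gives the same answer for every $T\in(p,q)$. Since $p<T^*$, it rejects the deadlines just above $p$. Hence it rejects all of $(p,q)$, and $T^*=q$.

Algorithm 2 runs at most $1+n+2(3n+1)$ tests, each costing $O(n)$. Proposition 1 at $T=q$ supplies the deployment. ∎

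*Remark 2 (bit complexity).* For rational data the algorithm is also polynomial in the bit model. Each constant $c$ is a signed sum of $O(n)$ input numbers, and critical values are computed from these constants and the input, not from earlier probes. Evaluate in step 3 at $(p+q)/2$, or at $p+1$ if $q=\infty$. Every comparison then involves rationals of polynomial length and a bounded number of square roots, so repeated squaring decides it exactly.

## V. Extension to Dispatching Every UAV

Read literally, the order-preserving program in [1] orders and charges all $n$ UAVs, including those that the cover does not need. Its optimum can exceed that of (1). A change of windows, taken from [2], handles this case.

**Proposition 2.** *Theorem 2 also holds when $S=\{1,\dots,n\}$ is required.*

*Proof.* Reject $T$ if some UAV is unavailable. Otherwise put

$$\ell_i=\max_{j\le i}\,(x_j-s_j),\qquad \rho_i=\min_{j\ge i}\,(x_j+s_j).$$

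Both sequences are nondecreasing, and $x_i-s_i\le\ell_i\le x_i\le\rho_i\le x_i+s_i$. Run Algorithm 1 with $a_i=\ell_i-r_i$ and $b_i=\rho_i+r_i$. By Proposition 1, it accepts exactly when some ordered deployment has $y_i\in[\ell_i,\rho_i]$ for all $i\in S$.

Every ordered deployment of all the UAVs with delay at most $T$ has this property. Conversely, given an ordered deployment with this property, set

$$y_i'=\max\bigl(\{\ell_i\}\cup\{y_j: j\in S,\ j\le i\}\bigr),\qquad i=1,\dots,n.$$

This sequence is nondecreasing and agrees with $y$ on $S$. It also satisfies $y_i'\in[\ell_i,\rho_i]$, because $y_j\le\rho_j\le\rho_i$ for $j\in S$ with $j\le i$. So it is an ordered deployment of all the UAVs with delay at most $T$.

Computing the new windows adds $2(n-1)$ comparisons of terms to the test. The proof of Theorem 2 therefore applies, again with $O(n)$ probes. ∎

## VI. Conclusion

For ordered deployment over an interval, the approximation theorem of Zhang and Duan follows from one recurrence and one quadratic equation. The same argument gives the exact optimum in $O(n^2)$ operations, whether or not unneeded UAVs must fly. We have not treated the min-sum objective or the planar targets considered in [1].

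## Appendix A. Proof of Theorem 1

Every deployment is ordered under some numbering of the UAVs, and Proposition 1 does not use the order of the $x_i$. So a numbering on which Algorithm 1 accepts is a certificate. Each comparison in that run involves at most two square roots of rationals and can be decided by squaring. Hence the problem is in NP.

For hardness we use the "enforcer" reduction for Sequencing Within Intervals in [8]. Hardness for sensors with a common interior starting point also appears in [2]. The NP-complete Partition problem [8] asks whether positive integers $w_1,\dots,w_m$ with sum $2B$ can be split into two groups of sum $B$.

Take $\beta=2B+2$, deadline $1$, and $m+1$ UAVs, all with $x_i=B+1$ and $h_i=1$. For $i\le m$ let $r_i=w_i/2$ and $v_i=B+2$, so that $\mu_i$ can reach any position over the target in time. Let $r_{m+1}=v_{m+1}=1$, so that $\mu_{m+1}$ can cover only $[B,B+2]$.

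The interval lengths sum to $\beta$, so a cover must use every UAV and tile the target. Such a cover exists exactly when the first $m$ intervals can tile $[0,B]$ and $[B+2,2B+2]$, which is the Partition question. ∎

## Appendix B. Proof of Proposition 1

We use one fact.

> **(N)** If neither of two closed intervals contains the other, then their left endpoints and their right endpoints are in the same strict order. Hence so are their midpoints.

Let $R_i$ be the value of $R$ after iteration $i$, so that $0=R_0\le R_1\le\dots\le R_n$.

*Suppose that $R_n\ge\beta$.* For each $i$ with $R_i>R_{i-1}$, take $I_i=[R_i-2r_i,\ R_i]$. Its right endpoint is at most $b_i$. Its left endpoint is $\min\{R_{i-1},\ b_i-2r_i\}$, which lies in $[a_i,R_{i-1}]$. Thus

$$[R_{i-1},R_i]\subseteq I_i\subseteq[a_i,b_i].$$

These intervals cover $[0,\beta]$, and their right endpoints increase strictly with $i$. Discard each one that is contained in another, which takes $O(n^2)$ comparisons. The rest still cover $[0,\beta]$, and by (N) they form an ordered deployment.

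*Conversely,* take an ordered deployment within the windows, with $S$ minimal. Each of its intervals meets $[0,\beta]$ and none contains another. By (N), the left endpoints increase with the index. We show by induction that $y_i+r_i\le R_i$ for all $i\in S$.

The set $[0,\ y_i-r_i)$, which may be empty, lies in the target and can be covered only by intervals of smaller index. By induction, these end at or before $R_{i-1}$. Since also $R_{i-1}\ge0$, we get $a_i\le y_i-r_i\le R_{i-1}$. So the update in iteration $i$ is performed, and

$$y_i+r_i\le\min\{R_{i-1}+2r_i,\ b_i\}\le R_i.$$

Applying this to an interval that contains $\beta$ gives $R_n\ge\beta$. ∎
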